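# Global optimal control with nonconvex shooting relaxations of fixed size

Claude

*Autonomous unpublished manuscript*

## Summary

We show that the matching conditions of a multiple shooting problem can be eliminated in one forward sweep, with memory and work per interval independent of the horizon and of the conditioning of the dynamics. The result is a nonconvex outer enclosure. It is at least as tight as the exact solution set of the problem in which each interval, including its constraints, is enlarged by a fraction $\varepsilon$ of its own extent. In this sense there is no wrapping effect. The theorem covers nonlinear and switched dynamics with state constraints. It assumes polyhedral enclosures of the single intervals and exact real arithmetic, and its cost is polynomial in $1/\varepsilon$ for fixed state dimension.

**KEYWORDS** global optimization, multiple shooting, reachable sets, wrapping effect

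## 1 | INTRODUCTION

We seek rigorous lower bounds for the following problem.

**Definition 1.** (Multiple shooting NLP)

Let $0=t_0<\dots<t_M$, and let $x^i(s,q)\in\mathbb R^n$ be the value at $t_i$ of the solution of $\dot x=f(t,x,q)$ with $x(t_{i-1})=s$ and $q\in\mathbb R^m$. For boxes $\mathcal Z_i\subset\mathbb R^{n+m}$ and $\mathcal X\subset\mathbb R^n$, consider

$$
\begin{aligned}
\min_{s,q}\quad & c^Ts_M\\
\text{subject to}\quad & s_i=x^i(s_{i-1},q_i),\quad (s_{i-1},q_i)\in\mathcal Z_i,\quad i=1,\dots,M,\\
& s_M\in\mathcal X .
\end{aligned}\tag{MS}
$$

Parameters that act on the whole horizon are treated as constant states.

Diedam and Sager [1] combined Bock's discretization [2] with $\alpha$BB relaxations [3]. They observed that restarting the enclosures at the shooting nodes counteracts their exponential growth. Their comparison theorem rests on an assumption about the dynamics and the grid, and they leave the choice of the grid to heuristics.

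Behind their work is the question of how much a relaxation must lose if its cost per interval is to stay bounded. There are two kinds of loss.

- *Convexification.* Each nonconvex matching condition is replaced by a convex superset. This loss is normally reduced by branching, at a cost that can be exponential in the number of controls.
- *Wrapping.* Propagated sets are repeatedly replaced by simpler supersets, and these errors compound [4].

We show that the first loss can be scaled down by any fixed factor, without branching, while the second does not accumulate. The result is best stated for general relations between consecutive nodes.

**Definition 2.** (Stages)

A *body* is a polytope $E=-E$ with nonempty interior. An *array* with $K$ modes is a $K\times K$ matrix $G=(G^{kl})$ whose entries are finite, possibly empty, unions of polytopes. Inclusions, affine maps, and sums with a set are understood entrywise. A point of $G$ is a point of any entry, and $G-G$ is the set of differences of such points.

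A *stage* in dimension $n$ is a pair $(G,E)$ of an array and a body in $\mathbb R^n\times\mathbb R^n$ with $G-G\subseteq E$. We call $E$ its *tolerance* and put $G^\varepsilon=G+\varepsilon E$. Arrays are multiplied by composition,

$$
(G_1G_2)^{kk'}=\bigcup_l\{(s,s''):\ (s,s')\in G_1^{kl},\ (s',s'')\in G_2^{lk'}\text{ for some }s'\}.\tag{1}
$$

For (MS), we have $K=1$, and $G_i$ encloses the pairs $(s,x^i(s,q))$ with $(s,q)\in\mathcal Z_i$. One may take $E_i=C_i-C_i$ for any full-dimensional polytope $C_i\supseteq G_i$. Then $G_i^\varepsilon$ is the nonconvex set $G_i$, thickened by a fraction $\varepsilon$ of a convex relaxation.

**Definition 3.** (Sweep)

A *sweep* with accuracy $\varepsilon\in(0,1]$ is a deterministic algorithm that reads stages one at a time and, after the $i$th, returns an array $\widehat G_i$ with

$$
G_1\cdots G_i\ \subseteq\ \widehat G_i\ \subseteq\ G_1^\varepsilon\cdots G_i^\varepsilon.\tag{2}
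$$

It may store at most $(2pK/\varepsilon)^C$ real numbers and use at most as many operations $+,-,\times,\div,<$ per stage. Here $p$ bounds the number of vertices in the description of one stage, and $C$ depends only on the dimension.

Our main result, Theorem 11, is that **sweeps exist in every dimension**. The product on the right of (2) is exact, so all simplifications together cost no more than one enlargement of the data. No convexity, smoothness, stability, or controllability is assumed, and the tolerances may be arbitrarily thin and differently scaled. The exponent $C$ is large, and we do not claim a practical method.

Three lines of earlier work are relevant.

The first is validated integration. Coordinate changes [5], logarithmic reduction [6], and Kühn's zonotope cascade [7] slow down wrapping, but do not give uniform relative accuracy at fixed memory. Wrapping-free methods exist for linear time-invariant systems [8], and stable nonlinear enclosures exist under stability assumptions [9]. For nonlinear systems in general, Wetzlinger et al [10] record that no wrapping-free algorithm is known.

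The second is dynamic programming on grids or pruned trees [11, 12]. It handles nonconvexity, but its resolution is tied to the time step or the horizon. A grid of fixed size achieves (2) when all tolerances are of comparable size in all directions. Shooting problems on short intervals or small boxes have very thin tolerances.

The third, and technically the closest, is geometric streaming. Merging along a binary tree, as in [13], can be adapted to give (2) with memory polynomial in $(\log i)/\varepsilon$. Our theorem removes the dependence on $i$. Chan [14] achieved this for convex hulls of points, and Lemmas 8 and 9 use his idea of projecting old data to a lower dimension once a scale has changed enough. Randomized sketches for Minkowski sums of segments with entries of bounded bit length are given in [15, 16]. These results concern convex sets and operations whose order is irrelevant. To our knowledge, (2) at fixed memory is new for compositions of nonconvex relations. The overall pattern of long homogeneous runs in a hierarchy of bounded depth is inspired by Simon's factorization forests [17].

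Section 2 collects tools, and Section 3 treats dynamics whose increments simply add up. Section 4 constructs an adaptive shooting grid and proves the main theorem. Section 5 returns to (MS). Extensions and limitations follow in Section 6.

## 2 | PRELIMINARIES

**TABLE 1** Notation

| Notation | Meaning |
|---|---|
| $[e]$ | Segment with endpoints $-e$ and $e$ |
| $G^\eta$ | $G+\eta E$, where $E$ is the tolerance of $G$ |
| $E^{(j)}$ | Product of the tolerances in block $j$ |
| $\widetilde E$ | An *estimate* of $E$: a symmetric polytope with $\frac12E\subseteq\widetilde E\subseteq E$ |
| $\gamma$ | Small parameter, the reciprocal of an integer |
| $\operatorname{val}$ | Optimal value, possibly $+\infty$ |

In fixed dimension, intersections, Minkowski sums, affine images, convex hulls, and facets of polytopes can be computed in polynomially many operations. The same holds for a product of two arrays. All our constructions combine polynomially many simpler sweeps with such operations, nested to a depth bounded in terms of the dimension. They therefore respect the cost bound of Definition 3. The one long product, in Lemma 7, is treated separately. If an input array has no point, the output is empty from then on. Empty blocks of inputs are omitted from products.

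We need a second product, in which a parameter is frozen and increments add up.

**Definition 4.** (Additive terms)

An *additive term* is a pair $(F,D\times W)$, where $F$ is an array in $\mathbb R^a\times\mathbb R^b$, $D$ and $W$ are bodies, and $F-F\subseteq D\times W$. The product is

$$
(F_1F_2)^{kk'}=\bigcup_l\{(x,v_1+v_2):\ (x,v_1)\in F_1^{kl},\ (x,v_2)\in F_2^{lk'}\}.\tag{3}
$$

Sweeps are defined as before. Tolerances multiply to $(D_1\cap D_2)\times(W_1+W_2)$.

**Lemma 5.** (Products of tolerances)

For either product, let $E=E_1\cdots E_i$.

(a) If $A\subseteq G_1^\eta\cdots G_i^\eta$, then $A+\delta E\subseteq G_1^{\eta+\delta}\cdots G_i^{\eta+\delta}$ and $A-A\subseteq(1+2\eta)E$.

(b) A sweep with accuracy at most $1/2$, applied to the pairs $(\frac12E_j,E_j)$, provides an estimate of $E$.

**Proof.** A point of a product is a linear image of a tuple of points of the factors that satisfies homogeneous linear matching conditions. Adding and subtracting such tuples gives (a). In (b), the output lies between $\frac12E$ and $E$. Take the convex hull of the output and its negative. $\square$

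For additive terms, the projections of this estimate are estimates of $\bigcap D_j$ and $\sum W_j$.

**Lemma 6.** (Shapley and Folkman, see [18])

Let $A_1,\dots,A_N\subset\mathbb R^b$. Every point of $\sum_j\operatorname{conv}A_j$ is a sum of points $v_j\in\operatorname{conv}A_j$ with $v_j\in A_j$ for all but at most $b$ indices.

## 3 | RELAXATIONS OF ADDITIVE PROBLEMS

### 3.1 | Increments that do not depend on the state

Let $a=0$. We say that $A$ approximates $F$ *with error* $U$ if $A\subseteq F+U$ and $F\subseteq A+U$. Errors add under products.

We use the following rule twice. Suppose that the terms have nonnegative masses, and let $\gamma\le1/2$ and $L_0=0$. Block $j+1$ is closed by the first term at which its total mass exceeds $L_j/\gamma$. This total is $L_{j+1}$. The terms of a block other than its closing term form its *run*. Thus

$$
L_j<\gamma L_{j+1},\qquad\text{the run of block }j+1\text{ has mass at most }L_j/\gamma.\tag{4}
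$$

**Lemma 7.** (Box tolerances)

Suppose that the points of $F_i$ satisfy $|v_l|\le\mu_{il}$ for given $\mu_{il}\ge0$, and put $M_l=\mu_{1l}+\dots+\mu_{il}$. At the cost of a sweep, $F_1\cdots F_i$ can be approximated with error $\varepsilon\prod_l[-M_l,M_l]$.

**Proof.** We prove the following by induction on $r=0,\dots,b$. If $M_l\le1$ holds throughout for $l>r$, then the error can be kept within $\varepsilon M_l$ in the coordinates $l\le r$ and within $\varepsilon$ in the others. The case $r=b$ is the lemma.

*The case $r=0$.* Give term $i$ the mass $\sum_l\mu_{il}$, which bounds the Euclidean norm of its points. The total mass is at most $b$. Fix $\delta\in(0,1]$ and store every term of mass greater than $\delta$. Collect the other terms in consecutive groups, ending a group when its mass exceeds $\delta$ or a stored term arrives. Each group has mass at most $2\delta$. There are at most $2b/\delta+1$ groups and stored terms.

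Let $\Theta$ be a $\delta$-dense subset of the unit ball that has polynomial size and contains the coordinate vectors and their negatives. For the product $A$ of a group, keep only

$$
h^{kl}(\theta)=\max\{\theta^Tv:v\in A^{kl}\},\qquad\theta\in\Theta,
$$

with $\max\emptyset=-\infty$. Appending a term is one max-plus matrix multiplication for each $\theta$.

The polytope $P^{kl}=\{v:\theta^Tv\le h^{kl}(\theta)\text{ for all }\theta\in\Theta\}$ contains $\operatorname{conv}A^{kl}$ and is empty if $A^{kl}$ is. If the group has mass $\mu$, the points of $P^{kl}$ have norm at most $b\mu$. The support functions of the two sets therefore differ by at most $(b+1)\delta\mu$ on the unit sphere. Replacing all convex hulls by these polytopes costs at most $b(b+1)\delta$.

Once the modes between groups and stored terms are fixed, the whole product is a Minkowski sum. By Lemma 6, replacing the entries of all groups by their convex hulls costs at most $4b\delta$.

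To produce the output, replace every entry of every factor by the points of $\delta^2\mathbb Z^b$ within maximum-norm distance $\delta^2$ of it. This costs at most $(2b+1)\delta$ in each coordinate. All partial sums are lattice points in a cube whose size depends only on $b$, so the product takes polynomially many operations. A suitable $\delta$ proportional to $\varepsilon$ proves the case $r=0$.

*From $r-1$ to $r$.* Form blocks with the masses $\mu_{ir}$. Process the run of block $j+1$ by the method for $r-1$ with accuracy $\gamma^2$, measuring coordinate $r$ in units of $L_j/\gamma$. This is allowed by (4). If $L_j=0$, this coordinate vanishes and is set to zero in the output. Closing terms are multiplied on exactly.

In parallel, apply the method for $r-1$ with accuracy $\gamma^2$ to the whole sequence, with coordinate $r$ and its masses set to zero. Set that coordinate to zero in its output too. Keep these outputs at the ends of the last two closed blocks.

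If $j$ blocks are closed, return the product of the saved output after block $j-1$, the approximation of block $j$, and that of the open block. In coordinate $r$, the error is at most

$$
(L_1+\dots+L_{j-1})+\gamma(L_{j-1}+L_j)\le3\gamma M_r .
$$

The three factors cover disjoint terms. The error is therefore at most $\gamma^2M_l$ for $l<r$ and at most $3\gamma^2$ for $l>r$. Take $3\gamma\le\varepsilon$. $\square$

**Lemma 8.** (Sums)

Additive terms with $a=0$ admit a sweep.

**Proof.** Subtract one point of $F_i$ from all its entries, and accumulate these points separately. Then $F_i\subseteq W_i$. We approximate $F=F_1\cdots F_i$ with error $\varepsilon W$, where $W=W_1+\dots+W_i$. For this purpose the symmetric polytopes $W_i$ need not have interior.

Such a method also provides an estimate of $W$. Indeed, for $F_i=W_i$ and accuracy $1/3$, the symmetric convex hull of its output lies between $\frac23W$ and $\frac43W$, as support functions show. Adding $2\varepsilon\widetilde W$ to an approximation of $F$ gives an array between $F$ and $F+3\varepsilon W=F_1^{3\varepsilon}\cdots F_i^{3\varepsilon}$. So the approximation suffices.

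Say that the tolerances have *type* $k$ if each is the Cartesian product of a symmetric polytope in the first $k$ coordinates and a box in the others. We use induction on $k$, for all $b\ge k$. Type $0$ is Lemma 7, and type $b$ is the general case.

*Directions.* Let $k\ge1$, and let $\rho_i$ be the largest first coordinate in $W_i$. Choose a maximizer $y_i$ whose box coordinates vanish. Form blocks with the masses $\rho_i$. For a closed block $j$, let $e_j$ be the sum of its $y_i$ divided by $L_j$. Let $e_0$ be the first unit vector and $W^{(0)}=\{0\}$. Each $e_j$ has first coordinate $1$, and

$$
L_j[e_j]\subseteq W^{(j)}.\tag{5}
$$

The map $P_jv=v-v_1e_j$ projects onto $\{v_1=0\}$ and leaves the box coordinates unchanged.

*One block.* In the run of block $j$, replace $W_i$ by

$$
W_i'=P_{j-1}W_i+\rho_i[e_{j-1}],\qquad W_i\subseteq W_i'\subseteq W_i+2\rho_i[e_{j-1}].
$$

In the coordinates $(P_{j-1}v,v_1)$ these tolerances have type $k-1$. Let $U_j$ be their sum plus the tolerance of the closing term, if there is one. By (4) and (5),

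$$
U_j\subseteq W^{(j)}+\tfrac2\gamma W^{(j-1)},\qquad\sum_jU_j\subseteq\tfrac3\gamma W.\tag{6}
$$

Apply the induction hypothesis to the run and multiply by the closing term. This gives an approximation $A_j\subseteq2U_j$ of the block product with error $\gamma^2U_j$, and an estimate $\widetilde U_j$. The set $U_j$ has type $k$, and its box factor is known exactly. We may thus give $\widetilde U_j$ type $k$ by combining its projection to the first $k$ coordinates with that box.

*Old blocks.* When block $j+1$ closes, pass $P_{j+1}A_j$ with tolerance $4P_{j+1}\widetilde U_j$ to one further instance of the method, with accuracy $\gamma^2$. These tolerances lie in the fixed space $\{v_1=0\}$ and have type $k-1$ there. Return the product of its output with the approximations of the last closed block and the open block.

*Error.* First coordinates in $U_j$ have absolute value at most $L_j$. Hence

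$$
v-P_{j+1}v\in L_j[e_{j+1}]\subseteq\gamma W^{(j+1)}\qquad(v\in U_j).
$$

The projections therefore cost $2\gamma W$ in total. By (6), the block approximations cost $3\gamma W$, and the further instance costs $4\gamma^2(3/\gamma+\gamma)W\subseteq16\gamma W$. Take $21\gamma\le\varepsilon$. $\square$

### 3.2 | Increments that depend on a frozen state

**Lemma 9.** (Parametric sums)

Additive terms admit a sweep for all $a$ and $b$.

**Proof.** We use induction on $a$, starting from Lemma 8. Let $e$ be the first unit vector of $\mathbb R^a$, identified with $(e,0)\in\mathbb R^a\times\mathbb R^b$. Hyperplanes transversal to $e$ are parametrized by the last $a-1$ coordinates of $x$.

Let $\rho_i=\max\{t:te\in D_i\}>0$. A facet through $\rho_ie$ gives a linear function that equals $1$ at $e$ and has absolute value at most $\rho_i$ on $D_i$. Subtract its value at the $x$-part of one point of $F_i$. The resulting affine function $\lambda_i$ satisfies

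$$
|\lambda_i(x)|\le(1+\eta)\rho_i\qquad\text{for all points }(x,v)\text{ of }F_i^\eta.\tag{7}
$$

*Slices.* Let $(F,D\times W)$ be a term, let $\sigma e\in D$, and let $H$ be a hyperplane transversal to $e$ with direction space $H_0$. The *slice of width* $\sigma$ is

$$
(F+\sigma[e])\cap(H\times\mathbb R^b).
$$

It is a term with $a-1$ parameters and tolerance $3((D\cap H_0)\times W)$. Its enlargement by $\gamma$ lies in

$$
F+\sigma[e]+3\gamma(D\times W).\tag{8}
$$

*Blocks.* Take $20\gamma\le\varepsilon$. The first term opens block $1$. Write $r_j$ and $\phi_j$ for the $\rho_i$ and $\lambda_i$ of the term that opens block $j$. The next block is opened by the first term with $\rho_i<\gamma r_j$. Thus

$$
r_{j+1}<\gamma r_j\le\rho_i\qquad\text{for all }i\text{ in block }j.\tag{9}
$$

*One block.* Put $\sigma=\gamma^2r_j$, so that $\sigma e\in\gamma D_i$ throughout block $j$. For every integer $\nu$ with $|\nu|\le\gamma^{-2}$, sweep the slices of width $\sigma$ on $\{\phi_j=\nu\sigma\}$ with accuracy $\gamma$. Let $A_j$ be the union of the outputs, plus $\sigma[e]$.

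By (7) for the opening term, every $x$ that occurs in the block product is within $\sigma[e]$ of one of these hyperplanes. Together with (8) and Lemma 5, this gives

$$
\prod_{i\text{ in block }j}F_i\ \subseteq\ A_j\ \subseteq\prod_{i\text{ in block }j}F_i^{5\gamma}.\tag{10}
$$

The blocks depend only on the tolerances, so Lemma 5(b) applies to this construction. It yields estimates $\widetilde D_j,\widetilde W_j$ of the factors of $E^{(j)}$. By Lemma 5(a), $A_j$ is a term with tolerance $4(\widetilde D_j\times\widetilde W_j)$, which lies between $2E^{(j)}$ and $4E^{(j)}$.

*Old blocks.* By (9),

$$
r_{j+2}[e]\subseteq\gamma E^{(j)}.\tag{11}
$$

When block $j+2$ opens, take the slice of $A_j$ of width $r_{j+2}$ on $\{\phi_{j+2}=0\}$. Pass it to one further sweep with $a-1$ parameters and accuracy $\gamma$. Regard its output as independent of the first coordinate of $x$, and return its product with the arrays $A_j$ of the last two blocks.

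*First inclusion in (2).* Every $x$ in the true product satisfies $|\phi_{j+2}(x)|\le r_{j+2}$ by (7). Hence the contribution of block $j$ at $x$ belongs to its slice.

*Second inclusion in (2).* Let $(x,v)$ be in the output. Along some sequence of modes, $v$ is a sum of block contributions $v^{(j)}$. For the last two blocks, $(x,v^{(j)})\in A_j$. For the others, (8) and (11) give

$$
(x-\phi_{j+2}(x)e,\ v^{(j)})\in A_j+13\gamma E^{(j)}.
$$

We show by downward induction that $(x,v^{(j)})\in A_j+15\gamma E^{(j)}$. If this holds for $j+2$, then (10), Lemma 5, and (7) imply

$$
|\phi_{j+2}(x)|\le(1+20\gamma)r_{j+2}\le2r_{j+2}.
$$

By (11), it then holds for $j$. Finally, (10) and Lemma 5 place $(x,v)$ in the product of the $F_i^{20\gamma}$. $\square$

## 4 | THEORETICAL RESULTS

We return to the composition (1). While the state moves little compared with the tolerances, it can be frozen, and Lemma 9 applies. When this fails, there is a direction in which the state can be rounded to boundedly many levels. At that time we place a shooting node and trade one continuous coordinate for finitely many modes.

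A stage is in *normal form* if there are bodies $D_i,W_i$ such that

$$
E_i=\{(s,s+v):s\in D_i,\ v\in W_i\},\qquad s'-s\in W_i\text{ for all points }(s,s')\text{ of }G_i.
$$

Lemma 16 in the Appendix achieves this by affine changes of coordinates at the nodes, after enlarging each tolerance by a factor of at most $4n+3$.

**Lemma 10.** (Adaptive shooting grid)

Let $n\ge1$ and $\gamma\le1/8$. At the cost of a sweep with accuracy $\gamma$, stages in normal form can be cut online into consecutive blocks with the following data.

(a) Every block $j$, including the open one, has an array $A_j$ with

$$
\prod_{i\text{ in block }j}G_i\ \subseteq\ A_j\ \subseteq\prod_{i\text{ in block }j}G_i^{4\gamma}.
$$

(b) Every closed block has an estimate $\widetilde E_j$ of $E^{(j)}$, a vector $u_j$, and a linear function $\ell_j$ with

$$
(0,u_j)\in\widetilde E_j,\qquad\ell_j(u_j)=1,\qquad|\ell_j(s')|\le64/\gamma\quad\text{for }(s,s')\in\widetilde E_j.\tag{12}
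$$

**Proof.** Let $D=\bigcap D_i$ and $W=\sum W_i$, taken over the current block including the new stage. Lemmas 9 and 5 provide estimates. If $\widetilde W\subseteq\frac\gamma2\widetilde D$, the block stays open, and $W\subseteq\gamma D$. Otherwise the new stage closes it, and

$$
W\not\subseteq\tfrac\gamma4D.\tag{13}
$$

(a) Put $F_i=\{(s,s'-s):(s,s')\in G_i\}$. While the block is open, apply Lemma 9 to the arrays $F_i+\gamma(D_i\times\{0\})$, with tolerances $3(D_i\times W_i)$ and accuracy $\gamma/3$. Map its output by $(s,v)\mapsto(s,s+v)$.

A true path that starts at $s$ has increments $v_i\in W_i$, so it stays in $s+\gamma D$. Hence $(s,v_i)\in F_i+\gamma(D_i\times\{0\})$, which proves the first inclusion.

Conversely, an output point comes from points $(s,v_i)\in F_i+2\gamma(D_i\times W_i)$. Then $v_i\in2W_i$, and all partial sums of the $v_i$ lie in $2\gamma D$. The path from $s$ with these increments thus belongs to the stages $G_i^{4\gamma}$. A closing stage is multiplied on exactly.

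(b) The construction in (a) and Lemma 5(b) give $\widetilde E_j$. Number the stages of the block $1,\dots,k$ and put $W'=W_1+\dots+W_{k-1}$. Then $W'\subseteq\gamma D_i$ for $i<k$. Define

$$
U=\{u:(0,u)\in E^{(j)}\},\qquad R=\{s':(s,s')\in E^{(j)}\text{ for some }s\}.
$$

We have

$$
W_k\subseteq U,\qquad W'\cap D_k\subseteq U,\qquad R\subseteq2D+W_k.\tag{14}
$$

For the first inclusion, stay at zero until the last step. For the second, follow the partial sums of a point of $W'$ and take a zero last increment. For the third, note that the last node but one of any path through the $E_i$ lies in $D_k$, and in $D_i+W'\subseteq2D_i$ for $i<k$.

Suppose that $U\subseteq\eta R$ with $\eta=\gamma/32$. Then $R\subseteq2D+\eta R$, and support functions give $R\subseteq4D$. Hence $U\subseteq4\eta D$. By (14), $W'$ has no point on the boundary of $D_k$. It is convex and contains zero, so $W'\subseteq D_k$ and therefore $W'\subseteq U$. It follows that $W=W'+W_k\subseteq8\eta D$, contrary to (13).

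The corresponding sets $\widetilde U,\widetilde R$ of $\widetilde E_j$ satisfy $\widetilde U\supseteq\frac12U$ and $\widetilde R\subseteq R$. So some vertex $u_j$ of $\widetilde U$ violates a facet inequality of $\frac\gamma{64}\widetilde R$. Normalizing this inequality gives $\ell_j$. $\square$

For a closed block, Lemma 5 gives $A_j-A_j\subseteq2E^{(j)}\subseteq4\widetilde E_j$. By (12), the values of $\ell_j$ at the end points of $A_j$ lie in an interval $[c_j,c_j+256/\gamma]$. Put

$$
H_j=\bigcup_{\nu=0}^{256/\gamma^2}\{z:\ell_j(z)=c_j+\nu\gamma\},\qquad S_j=\gamma[u_j].
$$

Every end point of $A_j$ lies in $H_j+S_j$.

Choose a linear map $\pi_j$ from $\mathbb R^n$ onto $\mathbb R^{n-1}$ with kernel $\mathbb Ru_j$. A point $z\in H_j$ is determined by its level $\nu$ and by $\pi_jz$. We make the level part of the mode. For $j\ge2$,

$$
\Gamma_j=\bigl(A_j+(S_{j-1}\times S_j)\bigr)\cap(H_{j-1}\times H_j)\tag{15}
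$$

then becomes an array in dimension $n-1$ with $K(256/\gamma^2+1)$ modes. With $\Lambda=258/\gamma$, we give it the tolerance

$$
T_j=\{(\pi_{j-1}\xi,\pi_j\xi'):\ (\xi,\xi')\in4\widetilde E_j,\ |\ell_{j-1}(\xi)|\le\Lambda\}.\tag{16}
$$

> **Algorithm 1:** One step of the sweep in dimension $n\ge1$, with $1/\gamma=\lceil9(4n+3)/\varepsilon\rceil$.
>
> 1. **Transform** the new stage to normal form.
> 2. **Update** the current block by Lemma 10.
> 3. **If** this closes a block $j\ge2$, pass $(\Gamma_j,T_j)$ to a sweep in dimension $n-1$ with accuracy $\delta=\gamma/\Lambda$.
> 4. **Discard** the data of all blocks except the first, the last closed, and the open one.
> 5. **Return** $A_1\bigl(\widehat\Gamma+(S_1\times S_J)\bigr)A_{J+1}$ in the original coordinates. Here $J$ blocks are closed, and $\widehat\Gamma\subseteq H_1\times H_J$ is the output of the sweep in step 3. If $J\le1$, return the product of the block arrays.

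**Theorem 11.** (Nonconvex enclosures of fixed size)

For every $n$ there is a constant $C$ with the following property. For all $K$, $p$, and $\varepsilon\in(0,1]$, a deterministic algorithm reads any sequence of stages in dimension $n$, with $K$ modes and at most $p$ vertices each, and returns after every stage an array $\widehat G_i$ with

$$
G_1\cdots G_i\ \subseteq\ \widehat G_i\ \subseteq\ (G_1+\varepsilon E_1)\cdots(G_i+\varepsilon E_i).
$$

It stores at most $(2pK/\varepsilon)^C$ real numbers and uses at most as many exact arithmetic operations and comparisons per stage.

**Proof.** We use induction on $n$, for all $K$. For $n=0$, the arrays are Boolean matrices and are multiplied exactly. For $n\ge1$, use Algorithm 1. If some $A_j$ is empty, so is the true product, and we return the empty array from then on. Tolerances below are those of the normal form.

*The pair $(\Gamma_j,T_j)$ is a stage.* The set $T_j$ is a body. Two points of $\Gamma_j$ come from two points of $A_j$ that start in $H_{j-1}+S_{j-1}$. The difference $(\xi,\xi')$ of the latter lies in $4\widetilde E_j$, and $|\ell_{j-1}(\xi)|\le256/\gamma+2\gamma\le\Lambda$. Since $\pi_{j-1}$ and $\pi_j$ annihilate $S_{j-1}$ and $S_j$, we obtain $\Gamma_j-\Gamma_j\subseteq T_j$.

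For $J\le1$, both inclusions follow from Lemma 10. Let $J\ge2$.

*The output is an enclosure.* Consider a true path, and let $y_j$ be its state at the end of block $j$. Choose $z_j\in H_j$ with $y_j\in z_j+S_j$. By (15), $(z_{j-1},z_j)\in\Gamma_j$, with matching modes and levels. Hence $(z_1,z_J)\in\widehat\Gamma$ and $(y_1,y_J)\in\widehat\Gamma+(S_1\times S_J)$. The remaining parts of the path lie in $A_1$ and $A_{J+1}$.

*The output is tight.* Enlarging $\Gamma_j$ by $\delta T_j$ preserves levels. In $\mathbb R^n\times\mathbb R^n$, it therefore moves a point by

$$
\delta\bigl(\xi-\ell_{j-1}(\xi)u_{j-1},\ \xi'-\ell_j(\xi')u_j\bigr)
$$

with $(\xi,\xi')$ as in (16). Both $|\ell_{j-1}(\xi)|$ and $|\ell_j(\xi')|$ are at most $\Lambda$. Since $\delta\Lambda=\gamma$ and $4\delta\le\gamma$,

$$
\Gamma_j^\delta\subseteq A_j+\gamma\widetilde E_j+(2S_{j-1}\times2S_j).
$$

By the induction hypothesis, every output point thus comes from pairs

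$$
(y_{j-1}^+,y_j^-)\in A_j+\gamma\widetilde E_j,\qquad y_j^+-y_j^-\in4S_j,\qquad j=1,\dots,J,
$$

with matching modes, followed by a point of $A_{J+1}$ that starts at $y_J^+$. By (12), $\{0\}\times4S_j\subseteq4\gamma\widetilde E_j$. Each mismatch can hence be absorbed in the block before it:

$$
(y_{j-1}^+,y_j^+)\in A_j+5\gamma E^{(j)}\subseteq\prod_{i\text{ in block }j}G_i^{9\gamma}.
$$

In terms of the original tolerances, the accuracy is $9(4n+3)\gamma\le\varepsilon$.

*Cost.* The algorithm stores one affine map, the data of three blocks, the state of the method of Lemma 10, and one sweep in dimension $n-1$. The input size, number of modes, and inverse accuracy of that sweep are polynomial in $2pK/\varepsilon$. $\square$

## 5 | CONSEQUENCES FOR GLOBAL OPTIMAL CONTROL

We now construct stages for (MS). Absolute values and inequalities between vectors are componentwise.

**Assumption 12.** (Linearization bounds)

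Fix $\varepsilon\in(0,1]$. For each $i$, we are given a matrix $J_i$ and vectors $w_i>0$, $r_i>0$ with $\mathcal Z_i-\mathcal Z_i\subseteq[-w_i,w_i]$. The map $x^i$ is defined on $\mathcal Z_i^+=\mathcal Z_i+\varepsilon[-w_i,w_i]$, and

$$
|x^i(z')-x^i(z)-J_i(z'-z)|\le\tau r_i\tag{17}
$$

whenever $z\in\mathcal Z_i$, $z'\in\mathcal Z_i^+$, $|z'-z|\le\tau w_i$, and $0\le\tau\le1$.

These data come from the interval Hessians that $\alpha$BB also needs. Let the symmetric matrix $\mathcal H$ bound the absolute values in an interval Hessian of one component of $x^i$ on $\mathcal Z_i^+$. If $J_i$ is the Jacobian at the midpoint, Taylor's formula shows that this component of $r_i$ can be any positive number not below $w_i^T\mathcal Hw_i$.

For comparison, take $\mathcal H$ equal to those absolute values. The Gershgorin factors computed from the same interval Hessian satisfy $\alpha_{\mathrm{cv},k}+\alpha_{\mathrm{cc},k}\ge\frac12\sum_l\mathcal H_{kl}$. At the midpoint of a box with widths $w_i$, the two $\alpha$BB estimators are therefore at least $\frac18w_i^T\mathcal Hw_i$ apart. So $r_i$ need not be of larger order than the slack of the $\alpha$BB matching conditions. In the next problem, this slack is multiplied by $\varepsilon$:

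$$
\begin{aligned}
\min_{s,q}\quad & c^Ts_M\\
\text{subject to}\quad & |s_i-x^i(s_{i-1},q_i)|\le\varepsilon r_i,\quad(s_{i-1},q_i)\in\mathcal Z_i^+,\quad i=1,\dots,M,\\
& s_M\in\mathcal X.
\end{aligned}\tag{MS$_\varepsilon$}
$$

**Corollary 13.** (Lower bounds without branching)

Under Assumption 12, one forward pass computes $L\in\mathbb R\cup\{+\infty\}$ with

$$
\operatorname{val}(\mathrm{MS}_\varepsilon)\le L\le\operatorname{val}(\mathrm{MS}).
$$

It needs at most $(3/\varepsilon)^{n+m}$ exact evaluations of each $x^i$. Its memory and its remaining work per interval are at most $(2/\varepsilon)^{C}$, where $C$ depends only on $n$ and $m$.

**Proof.** Write $\zeta_s$ for the state part of $\zeta\in\mathbb R^{n+m}$, and put

$$
R_i=\{(z_s,x^i(z)):z\in\mathcal Z_i\},\qquad E_i=\{(\zeta_s,J_i\zeta+v):|\zeta|\le w_i,\ |v|\le r_i\}.
$$

Then $E_i$ is a body, and $R_i-R_i\subseteq E_i$ by (17). Choose at most $(3/\varepsilon)^{n+m}$ grid points in $\mathcal Z_i$ such that every point of $\mathcal Z_i$ is within $\varepsilon w_i/4$ of one of them. Let $G_i$ be the set of corresponding points of $R_i$, plus $\frac\varepsilon4E_i$. By (17),

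$$
R_i\subseteq G_i\subseteq R_i+\tfrac\varepsilon4E_i.
$$

Apply Theorem 11 to the stages $(G_i,2E_i)$ with accuracy $\varepsilon/8$. Let $L$ be the minimum of $c^Ts'$ over $(s,s')\in\widehat G_M$ with $s'\in\mathcal X$. The first inclusion in (2) gives $L\le\operatorname{val}(\mathrm{MS})$.

By the second inclusion, a minimizer is joined by a path through the sets $R_i+\frac\varepsilon2E_i$. Each step has the form

$$
(z_s+\zeta_s,\ x^i(z)+J_i\zeta+v),\qquad z\in\mathcal Z_i,\quad|\zeta|\le\tfrac\varepsilon2w_i,\quad|v|\le\tfrac\varepsilon2r_i.
$$

By (17), its end point is within $\varepsilon r_i$ of $x^i(z+\zeta)$. The path is thus feasible for (MS$_\varepsilon$). $\square$

The exponent involves the number $m$ of controls per interval, and not their total number $mM$. Without state constraints, the guarantee translates into a bound on the objective.

**Corollary 14.** (Error of the lower bound)

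In Corollary 13, suppose that $s_0$ is fixed and that every $q$ in the product $\mathcal Q$ of the control boxes is feasible. Let $w^q$ collect the control parts of the $w_i$, and let $r_0$ be the state part of $w_1$, which may be chosen arbitrarily small. Let $\Psi(q,d)$ be the objective value of the recursion $s_i=x^i(s_{i-1},q_i)+d_i$, started at $s_0+d_0$.

Assume that $\Psi$ is defined and continuously differentiable for $q\in\mathcal Q+\varepsilon[-w^q,w^q]$ and $|d_i|\le\varepsilon r_i$, with $|\nabla_q\Psi|\le g$ and $|\nabla_{d_i}\Psi|\le\lambda_i$ there. Then

$$
0\le\operatorname{val}(\mathrm{MS})-L\le\varepsilon\Bigl(g^Tw^q+\sum_{i=0}^M\lambda_i^Tr_i\Bigr).
$$

**Proof.** A feasible point of (MS$_\varepsilon$) has objective value $\Psi(q,d)$ for some $(q,d)$ in this box. Apply the mean value theorem between $(q,d)$ and $(\bar q,0)$, where $\bar q$ is the projection of $q$ onto $\mathcal Q$. $\square$

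For a fixed smooth problem, consider boxes of width $O(w)$ at distance $O(w)$ from a stationary point. Then $g=O(w)$, and the $r_i$ can be taken of order $w^2$, so the error is $O(\varepsilon w^2)$. The prefactor of this second-order error, which governs the cluster effect [19], can thus be made as small as desired at a cost per interval independent of $w$.

**Example 15.** (Convex stages cannot do the same)

Let $M$ be even and $x^i(s)=(s^{(1)},s^{(2)}+(-1)^i(s^{(1)})^2)$. Impose $s^{(1)}\in[-1,1]$ and redundant bounds on $s^{(2)}$. Start from $s^{(2)}=0$ and minimize the final $s^{(2)}$. The optimal value is $0$.

Any convex supersets of the stages admit the path with $s^{(1)}=0$ and increments $-1,0,-1,0,\dots$, since each odd step is the midpoint of the steps with $s^{(1)}=\pm1$. Their lower bound is at most $-M/2$, even if they are propagated without any wrapping. Corollary 13 applies with $r_i=(\frac13,8)$. The defects in the second component then contribute at most $8\varepsilon M$, and those in the first at most $\varepsilon M$. Hence $L\ge-9\varepsilon M$.

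## 6 | EXTENSIONS

The same proofs cover the following cases.

- *Coupled boundary conditions.* The output relates $s_0$ to $s_M$, so polyhedral conditions such as periodicity can be imposed on it.
- *Integer controls and nonconvex constraints.* In Corollary 13, $\mathcal Z_i$ may be any compact set for which a finite $\varepsilon w_i/4$-dense subset is given. The cost is polynomial in its size and in $1/\varepsilon$.
- *Switching logic.* Dwell times and other rules given by a finite automaton can be encoded in the modes. Enlargement never creates a forbidden transition.
- *Adaptive data.* Stage $i+1$ may be constructed from the state bounds provided by $\widehat G_i$.

There are also limitations.

- Constraints inside a stage are enlarged together with it. Without a sensitivity bound such as that of Corollary 14, $\operatorname{val}(\mathrm{MS}_\varepsilon)$ need not be close to $\operatorname{val}(\mathrm{MS})$. The sweep supplies lower bounds, and feasible controls must still be found separately.
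- We count real numbers and arithmetic operations. We do not bound bit lengths or analyze rounding errors.
- The tolerance has to refer to the whole stage, and not to its convex pieces. For $s'\in\{s/3,\ (s+2)/3\}$ with $s\in[0,1]$, enlarge each of the two segments by $\varepsilon<1/2$ times its own difference set. After $i$ steps, the end points still form $2^i$ disjoint intervals, each containing true end points. No enclosure with boundedly many convex pieces fits in between.

## 7 | SUMMARY

In fixed dimension and exact arithmetic, any sequence of nonconvex shooting stages can be enclosed with fixed memory and fixed work per stage. The total loss is at most that of enlarging each stage once, by a prescribed fraction of its tolerance. The proof rests on an adaptive shooting grid. Between its nodes the state can be frozen, and at its nodes one coordinate can be replaced by finitely many modes. For global optimal control, this gives lower bounds with matching slack an arbitrary fraction of the $\alpha$BB order, on slightly enlarged boxes, without branching and at a cost linear in the number of intervals.

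## APPENDIX

**Lemma 16.** (Normal form)

Each tolerance $E_i$ can be replaced by a body between $E_i$ and $(4n+3)E_i$ such that, after affine changes of coordinates at the nodes, all stages are in normal form. This takes polynomially many operations per stage and the storage of one affine map.

**Proof.** Write $E=E_i$. Let the columns of $B$ be $2n$ vertices of $E$ with the largest absolute determinant, and let $\mathcal E$ be the image of the unit ball under $B$. Cramer's rule gives $E\subseteq B[-1,1]^{2n}\subseteq\sqrt{2n}\,\mathcal E$. Convexity and symmetry give $\mathcal E\subseteq\sqrt{2n}\,E$.

Completing the square, write

$$
\|B^{-1}(s,s')\|^2=s^TQ_1s+(s'-\Phi s)^TQ_2(s'-\Phi s)
$$

with positive definite $Q_1,Q_2$. The map $\Pi(s,s')=(s,\Phi s)$ sends $\mathcal E$ into itself, so $\Pi E\subseteq2nE$.

Let $D$ be the projection of $E$ onto its first factor. From the vertices of $D$ and the facets of $E$, compute $t_*>0$ with $\{0\}\times t_*D\subseteq E$. For at least one of the values $t=t_*/k$, $k=1,\dots,n+1$, the matrix $\Phi+tI$ is invertible. Replace $\Phi$ by it. Now $\Pi E\subseteq(2n+1)E$. With $W=\{s'-\Phi s:(s,s')\in E\}$, we obtain

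$$
E\subseteq\{(s,\Phi s+v):s\in D,\ v\in W\}=\Pi E+(I-\Pi)E\subseteq(4n+3)E.
$$

The middle set is the new tolerance.

Choose a point $(g,g')$ of $G_i$ and put $\psi_i(s)=g'+\Phi(s-g)$. At node $i$, use the coordinates $(\psi_i\circ\dots\circ\psi_1)^{-1}(s)$, and transform tolerances by the linear parts. Products and enlargements are compatible with these changes. In the new coordinates, $\Phi=I$ and $g'=g$. Since every point of $G_i$ differs from $(g,g)$ by an element of the tolerance, the stage is in normal form. $\square$
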